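# WHICH SPARSE FACTORS CAN BE RECOVERED? STATISTICAL AND COMPUTATIONAL LIMITS UNDER LEAD–LAG DEPENDENCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine which loadings of a sparse factor model can be estimated, and which can be estimated quickly, when the factors differ in sparsity and strength and are correlated at leads and lags. The model is Gaussian. It has a fixed number of factors with disjoint supports, loadings of comparable size within each support, and white noise with an unknown, well-conditioned covariance. All sizes are powers of the dimension with generic exponents, and every loading would be estimable if the factors were observed. The answer is a reachability rule on a weighted graph of the factors. A linear-time algorithm recovers every reachable loading. Under the $k$-part bipartite planted clique conjecture, no polynomial-time estimator recovers any other. The same rule with a larger starting set gives the information-theoretic limit, unconditionally. One strong factor can therefore remove the computational barrier of sparse PCA for all factors correlated with it. Moreover, a factor whose loading cannot be estimated by any method can make another loading estimable in linear time.

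*Key words and phrases:* High dimensional time series, Lead–lag dependence, Planted clique, Sparse factor model, Statistical–computational gap.

## 1. Introduction

In large panels of time series, many common factors affect only a small group of the series. Wu, Dou and Zhang (2023) model this by giving each loading vector its own sparse index. They estimate the loadings from the autocovariance matrix of Lam, Yao and Bathia (2011) under an $L_1$ constraint. One of their aims is to weaken the restrictions on the dimension $p$, although the rate in their Corollary 1 vanishes only if $p\log p=o(n)$. The question behind their work is which factors in such a mixture can be found at all, and which can be found by a feasible algorithm.

For one factor and independent observations the answer is known. Suppose the loading has $s$ nonzero entries and squared length $\lambda$, that $n\lambda>s$, and ignore logarithms. Exhaustive search succeeds when $n\lambda^2>s$. Polynomial-time methods need $n\lambda^2>\min(s^2,p)$, and planted clique reductions indicate that this cannot be improved. See Berthet and Rigollet (2013), Gao, Ma and Zhou (2017), Brennan and Bresler (2019) and Ding et al. (2019).

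For time series these thresholds do not apply one factor at a time. A rotation removes contemporaneous correlation between factors, but in general it cannot remove correlation at leads and lags. Once one factor has been found, its leads and lags are regressors for the others, and a regression has no sparse PCA barrier. The new factors then supply further regressors.

This paper shows exactly how far that process goes, and that nothing else goes further. Under Conditions 1–4 below we define two explicit sets of factors, $\mathcal C\subseteq\mathcal C^*$. Theorem 1 recovers the loadings in $\mathcal C$ with $O(np)$ operations. Theorem 2 shows, under a planted clique conjecture, that no polynomial-time estimator has nonvanishing correlation with a loading outside $\mathcal C$. Theorem 3 shows that $\mathcal C^*$ is the corresponding set when computation is unrestricted. The rule has an unexpected feature: a regressor can be passed through factors that are themselves never recovered.

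The lower bounds are the main difficulty. The easy factors leak information about the hard loadings. This leaks back to the hard factor paths, then to further loadings, and so on. We reveal all these leaks as Gaussian side information, in rounds of decreasing strength. We then show that the data can be simulated from this side information and one doubly centered matrix per factor, into which a planted clique can be embedded.

Several earlier works are close in spirit. The rates of Lam and Yao (2012) for dense loadings already depend on the lagged covariance between strong and weak factors. Mosley, Chan and Gibberd (2023) use factor dynamics in a penalized likelihood for sparse loadings. Correlated latent variables are known to accelerate learning (Bardone and Goldt (2024)). Sharp thresholds for dense, correlated spikes in separately observed matrices are given by Li (2025), Du, Hu and Lepsveridze (2026) and Yang, Sen and Lu (2026). Xiang and Zhou (2026) show that external metadata can turn a sparse PCA problem into sparse mean estimation. These works do not classify sparse factors of unequal polynomial strength within one panel.

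On the technical side, we use the Gaussianization of Ma and Wu (2015) and the Gaussian cloning of Brennan, Bresler and Huleihel (2018). Random design matrices and their centering come from Brennan and Bresler (2020) and Bresler and Jiang (2023). The rounds of side information are modeled on state evolution for message passing (Bayati and Montanari (2011)). The last step of the information-theoretic bound adapts the second moment argument of Banks et al. (2018).

Section 2 gives the model, the rule and the algorithm. Section 3 states the theorems, Section 4 works out examples, and Section 5 discusses limitations. All proofs of the theorems are in the Supplementary Materials at the end.

We write $\|\cdot\|$ for the Euclidean or operator norm and $[r]=\{1,\dots,r\}$. The relation $X\ll Y$ means $X=O(p^{-c}Y)$ for some $c>0$. The symbol $\tilde O$ hides powers of $\log p$, and $X\approx Y$ means $X=\tilde O(Y)$ and $Y=\tilde O(X)$. Constants do not depend on $p$, and "w.h.p." means with probability tending to one as $p\to\infty$.

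## 2. Models and the Estimation

### 2.1 Sparse Factor Model

We observe
$$
y_t=\sum_{i=1}^r b_i x_{i,t}+\epsilon_t\in\mathbb R^p,\qquad t=1,\dots,n, \tag{2.1}
$$
with $r$ fixed. The targets are the directions $\theta_i=b_i/\|b_i\|$. Put $B=(b_1,\dots,b_r)$ and $\Sigma_x(k)=\mathrm{Cov}(x_{t+k},x_t)$. The orders of magnitude are
$$
n=p^{\tau},\quad s_i=p^{2\delta_i},\quad \kappa_i=p^{-\nu_i},\quad \lambda_i=s_i\kappa_i,\quad \rho_{ij}=\rho_{ji}=p^{-\gamma_{ij}},
$$
where $\gamma_{ij}\in[0,\infty]$ and $\gamma_{ii}=0$. The rounding of $n$ is ignored. Fix an integer $k_0\ge1$ and a constant $C_0\ge2$.

**Condition 1.** *(factor) The process $x_t$ is centered, stationary and Gaussian. For all real $\omega$, $\sum_k\Sigma_x(k)e^{-\mathrm ik\omega}\succeq I/C_0$. For all $i,j$,*
$$
\max_{1\le|k|\le k_0}|\Sigma_x(k)_{ij}|\ge\rho_{ij}/C_0,\qquad \sum_{k\in\mathbb Z}|\Sigma_x(k)_{ij}|\le C_0\rho_{ij}.
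$$

**Condition 2.** *(loading) The supports $S_i$ of the $b_i$ are disjoint. The ratios $|S_i|/s_i$ and $b_{ia}^2/\kappa_i$, $a\in S_i$, lie in $[1/C_0,C_0]$.*

**Condition 3.** *(noise) The $\epsilon_t$ are i.i.d. $N(0,\Sigma_\epsilon)$ and independent of the factors. The eigenvalues of $\Sigma_\epsilon$ lie in $[1/C_0,C_0]$.*

**Condition 4.** *(exponents) We have $0<\delta_i<1/2$ and $0<\nu_i<\tau$. No nontrivial integer combination of $\delta_1,\dots,\delta_r,\nu_1,\dots,\nu_r$ lies in the rational span of $1$, $\tau$ and the finite $\gamma_{ij}$.*

The $\theta_i$ are orthonormal and $\|\theta_i\|_1\asymp p^{\delta_i}$, so $\delta_i$ is the sparse index of Wu, Dou and Zhang. Also $\|b_i\|^2\asymp\lambda_i$. The inequality $\nu_i<\tau$ says that $n\kappa_i\gg1$, so that a regression on the true factors would detect each nonzero loading.

The last part of Condition 4 excludes a Lebesgue null set of $(\delta,\nu)$. It ensures that distinct monomials in the $\lambda_i$ and $\kappa_i$ differ by a power of $p$, even after multiplication by monomials in $p$, $n$ and the nonzero $\rho_{ij}$.

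For any $(\rho_{ij})$, Condition 1 holds with $C_0=4r$ for $\Sigma_x(0)=I$, $\Sigma_x(\pm1)=(\rho_{ij})/(4r)$ and no other nonzero lags.

### 2.2 Reachable Factors

Call $i$ a *computational seed* if $n\lambda_i^2>\min(s_i^2,p)$, and a *statistical seed* if $n\lambda_i^2>s_i$. Every computational seed is a statistical seed. Put
$$
G_i=n\lambda_i^2/p .
$$
Then $i$ is a computational seed exactly when $n\kappa_i^2>1$ or $G_i>1$.

A *route* from $A\subseteq[r]$ is a sequence $(i_0,\dots,i_m)$ with $m\ge1$, $i_0\in A$ and $i_1,\dots,i_m\notin A$. Its *gain* is
$$
W=(1\wedge\lambda_{i_0})\Big(\prod_{l=1}^{m}\rho_{i_{l-1}i_l}^2\Big)\Big(\prod_{l=1}^{m-1}G_{i_l}\Big)\,n\kappa_{i_m}. \tag{2.2}
$$
By Condition 4, $W\ne1$. Call $A$ *closed* if every route from $A$ has gain below one.

**Definition.** *$\mathcal C$ is the smallest closed set containing the computational seeds. $\mathcal C^*$ is the smallest closed set containing the statistical seeds.*

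The gain has a simple meaning. A known loading yields a series whose squared correlation with its factor is of order $1\wedge\lambda_{i_0}$. Moving to another factor multiplies this by $\rho^2$. Using noisy regression coefficients as the weights of a new series multiplies it by $G$. Multiplying by $n\kappa_{i_m}$ gives the squared $t$-statistic of one series in $S_{i_m}$.

**Remark 1.** The two sets exist and are easy to compute. Start with $A$ equal to the seeds. While $A$ is not closed, add the end of a shortest route with gain above one. Since $G_i<1$ outside $A$, only routes without repeated indices need checking.

To see minimality, suppose such a shortest route ends outside a closed set $A'\supseteq A$. Let $j=i_l$ be its last index in $A'$; then $l\ge1$. Write the gain of $(i_0,\dots,i_l)$ as $n\kappa_jV$. We have $V\le1$ and $n\kappa_jV<1$, so $VG_j\le1\wedge\lambda_j$. Hence $(i_l,\dots,i_m)$ is a route from $A'$ with gain above one, a contradiction.

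### 2.3 The Estimation

Fix an integer $L$ and split the sample into $(L+2)^3$ consecutive segments of equal length. Draw $\alpha_k$, $1\le|k|\le k_0$, independently and uniformly from $[-1,1]$. On a segment $I$, define
$$
\widehat\Gamma=\sum_{1\le|k|\le k_0}\frac{\alpha_k}{|I|}\sum_{t,\,t+k\in I}y_{t+k}y_t^\top,\qquad \widehat\sigma(w)^2=\frac1{|I|}\sum_{t\in I}(w^\top y_t)^2 .
$$
Put $\eta=n^{-1/2}\log p$. Let $R$ be the set of series not yet assigned to a factor, and let $P_R$ be the coordinate projection onto $R$. Each step below uses the next unused segment.

**Algorithm 1** (Recovery by lead–lag probes)

*Probe$(w)$.* Repeat the following at most $L$ times, and report failure if nothing is returned.

1. Compute $g=P_R\widehat\Gamma w/\{1+\widehat\sigma(w)\}$.
2. If $\|g\|_\infty\ge\eta\log^2p$, set to zero the entries of $g$ with modulus below $\|g\|_\infty/\log p$, normalize, and return the result.
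3. Otherwise set $w\leftarrow\sqrt{n/p}\,g$.

*Main loop.* Start with $R=[p]$. Try the following in order.

- (a) If $\max_{a\in R}|\widehat\Gamma_{aa}|\ge\eta\log^2p$, run Probe on the coordinate vector of a maximizer.
- (b) Run Probe$(P_Ry_t/\sqrt p)$, where $y_t$ is the first observation of a new segment.
- (c) Run Probe$(v)$ for each vector $v$ already found.

At the first success, record the returned vector, delete its support from $R$, and restart at (a). Stop when all attempts fail or $L$ vectors have been found.

**Remark 2.** The algorithm is a power iteration with deflation. A recovered direction is removed from the output but kept as an input, and no thresholding occurs until an entry is significant. The inputs are only $k_0$ and $L$. Since $\widehat\Gamma$ need not be formed, the cost is $O(np)$ operations.

## 3. Asymptotic theory

**Theorem 1.** *Let Conditions 1–4 hold, and let $L$ be fixed and large enough in terms of $r$ and the exponents. There is $c>0$ such that, w.h.p., the output of Algorithm 1 is $\{v_i:i\in A\}$ for some $A$ with $\mathcal C\subseteq A\subseteq[r]$, and*
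$$
\mathrm{supp}(v_i)=S_i,\qquad \|v_iv_i^\top-\theta_i\theta_i^\top\|_F\le p^{-c},\qquad i\in A. \tag{3.1}
$$

The converse uses the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), with the error criterion used by Bresler and Jiang (2023).

**Hypothesis (k-BPC).** *Let $m_1,m_2$ be polynomially related, with $k_1\le m_1^{1/2-c}$ and $k_2\le m_2^{1/2-c}$ for some $c>0$. Split $[m_1]$ into $k_1$ known equal parts. Under $H_0$, an $m_1\times m_2$ matrix has i.i.d. Bernoulli$(1/2)$ entries. Under $H_1$, its entries in $\mathcal S\times\mathcal T$ are reset to one. Here $\mathcal S$ contains one uniformly chosen row from each part, and $\mathcal T$ is a uniform set of $k_2$ columns. Then the sum of the two error probabilities of any randomized polynomial-time test has limit inferior at least one.*

We count real arithmetic and Gaussian sampling at unit cost.

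**Theorem 2.** *Assume k-BPC and Condition 4. Take $\Sigma_\epsilon=I$ and any factor process satisfying Condition 1 whose autocovariances are computable in polynomial time. There are $c>0$ and a prior on $B$, satisfying Condition 2 w.h.p., with the following property. For any randomized polynomial-time estimator that returns a list of unit vectors, w.h.p. every $v$ in the list satisfies*
$$
|v^\top\theta_i|\le p^{-c}\quad\text{for all } i\notin\mathcal C .
$$

**Theorem 3.** *Let Condition 4 hold.*

*(i) Under Conditions 1–3, an estimator that uses the exponents and exhaustive search satisfies the conclusion of Theorem 1 with $\mathcal C^*$ in place of $\mathcal C$.*

*(ii) Take $\Sigma_\epsilon=I$ and any factor process satisfying Condition 1. There are $c>0$ and a prior on $B$, satisfying Condition 2 w.h.p., such that any unit-vector estimator $v$ satisfies $|v^\top\theta_i|\le p^{-c}$ for all $i\notin\mathcal C^*$, w.h.p.*

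Thus the loadings in $\mathcal C$ are easy, those in $\mathcal C^*\setminus\mathcal C$ are estimable but conjecturally intractable, and the others are not estimable. The lower bounds allow the estimator to know the law of the factors and the loadings in $\mathcal C$ or $\mathcal C^*$, respectively. They hold for every admissible factor dynamics, and not just for a least favorable one.

**Corollary 1.** *Let Condition 4 hold.*

*(i) If $\rho_{ij}=0$ for all $i\ne j$, then $\mathcal C$ and $\mathcal C^*$ are the two sets of seeds.*

*(ii) If some computational seed $j$ has $\lambda_j>1$ and $\rho_{ij}=1$ for all $i$, then $\mathcal C=[r]$.*

*(iii) Suppose all $\lambda_i>1$ and all $\rho_{ij}\in\{0,1\}$. Then $\mathcal C^*=[r]$, and $\mathcal C$ is the union of those components of the graph $\{ij:\rho_{ij}=1\}$ that contain a computational seed.*

These statements follow directly from (2.2) and $n\kappa_i>1$.

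## 4. Examples

All inequalities below are strict, so they survive a small perturbation that enforces Condition 4.

**Example 1** (the gap closes). Take a factor with $s_i<\sqrt p$ and $\lambda_i$ close to one on the exponent scale. If it is independent of the other factors, a polynomial-time estimator needs about $s_i^2$ observations, under k-BPC. If it has a nonvanishing lagged correlation with a computational seed of strength above one, about $s_i$ observations suffice.

For weaker factors the statistical limit moves too, from $n=s_i/\lambda_i^2$ to $n=s_i/\lambda_i$. The latter is the sample size needed to regress on observed factors. The two simulation designs of Wu, Dou and Zhang, independent autoregressions and lagged copies of one process, point to these two extremes.

**Example 2** (an unrecoverable relay). Let $n=p$, $r=3$ and
$$
(s_1,s_2,s_3)=(p^{0.8},p^{0.9},p^{0.5}),\qquad(\lambda_1,\lambda_2,\lambda_3)=(p^{0.7},p^{-0.06},p^{-0.3}).
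$$
Let $\rho_{12}^2=p^{-0.05}$, $\rho_{23}=1$ and $\rho_{13}=0$. Factor 1 is the only seed of either kind. The routes $(1,2)$, $(1,2,3)$ and $(3,2)$ have gains $p^{-0.01}$, $p^{0.03}$ and $p^{-0.26}$. Hence $\mathcal C=\mathcal C^*=\{1,3\}$.

Factor 3 is independent of factor 1 and too weak to be found alone. No method estimates $\theta_2$. Nevertheless Algorithm 1 finds $\theta_3$, and it does so through the series in $S_2$. If factor 2 is removed from the model, $\theta_3$ is no longer estimable.

## 5. Conclusions and discussions

In this model the difficulty of a sparse loading depends on the best route leading to it, as well as on its own sparsity and strength. In the sense of Theorems 1 and 2, a linear-time algorithm finds everything that polynomial time allows.

Our upper bounds assume more than Wu, Dou and Zhang do. We require Gaussian data, noise independent of the factors, disjoint supports and loadings of comparable size. The lower bounds hold automatically for any larger model class. With overlapping supports there is a second, contemporaneous channel between factors, and we do not determine its effect. We also do not treat boundary exponents, logarithmic factors or a growing number of factors. The thresholds in Algorithm 1 are asymptotic and have not been tuned for finite samples.

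## Supplementary Materials

### S1. Proof of Theorem 1

Put $\Gamma=\sum_k\alpha_k\Sigma_x(k)$. By Condition 1 and the bounded density of the $\alpha_k$, w.h.p.
$$
\rho_{ij}/\log p\le|\Gamma_{ij}|\le C_0\rho_{ij}\quad\text{for all } i,j.
$$
We condition on such $\alpha_k$.

**Lemma 1.** *Let $w$ depend only on data preceding the segment $I$. Put $u=B^\top w$ and $\sigma=\|w\|+\|u\|$. With probability $1-O(p^{-2})$, we have $\widehat\sigma(w)\asymp\sigma$ and*
$$
\widehat\Gamma w=B(\Gamma u+f)+e,\qquad\text{where }\ \|f\|,\ \|e\|_\infty,\ \max_i|\theta_i^\top e|\ \le\eta\sigma .
$$

*Proof.* Substitute $y_{t+k}=Bx_{t+k}+\epsilon_{t+k}$ and $y_t^\top w=x_t^\top u+\epsilon_t^\top w$. With $\phi$ a coordinate vector or one of the $\theta_i$, we must control the averages over $I$ of
$$
x_{i,t+k}x_{j,t},\qquad(\phi^\top\epsilon_{t+k})x_{j,t},\qquad x_{i,t+k}(\epsilon_t^\top w),\qquad(\phi^\top\epsilon_{t+k})(\epsilon_t^\top w).
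$$
We use the Hanson–Wright inequality. If $z$ is centered Gaussian with covariance of bounded norm, then $z^\top Mz$ is within $C(\|M\|_F\sqrt t+\|M\|t)$ of its mean with probability at least $1-2e^{-t}$.

The first two averages do not involve $w$, and deviate by $O(\sqrt{\log p/n})$. For the last two, condition on all factors and on the noise before $I$. The third is then Gaussian with variance $O(\|w\|^2/n)$, on the event $\sum_tx_{i,t}^2=O(n)$. The fourth is a quadratic form in fresh noise, and is centered for $k\ne0$. Both deviate by $O(\|w\|\sqrt{\log p/n})$. A union bound over $\phi$ gives the expansion.

The same bounds at $k=0$ give $\widehat\sigma(w)^2=u^\top\Sigma_x(0)u+w^\top\Sigma_\epsilon w+o(\sigma^2)$. ∎

We argue by induction on the rounds of the main loop. Suppose the vectors found so far satisfy (3.1), with index set $A$, and put $U=[r]\setminus A$.

Write $w^{(0)}$ for the input of a probe and $g^{(l)},w^{(l)}$ for its iterates. Put $u^{(l)}=B^\top w^{(l)}$ and $N_l=1+\widehat\sigma(w^{(l-1)})$. Lemma 1 gives
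$$
g^{(l)}=\sum_{i\in U}b_ih_i^{(l)}+e^{(l)},\qquad h^{(l)}=N_l^{-1}\Gamma u^{(l-1)}+O(\eta), \tag{S.1}
$$
where $\|e^{(l)}\|_\infty$ and $|\theta_i^\top e^{(l)}|$ are $O(\eta)$.

Put $H_i^{(l)}=\sqrt{n\kappa_i}\,h_i^{(l)}$. If all $H_i^{(l)}$, $i\in U$, are $O(1)$, the probe does not stop at step $l$. Call the step *clean* if some $i\in U$ has
$$
|H_i^{(l)}|\gg1+\max_{j\in U\setminus\{i\}}|H_j^{(l)}|.
$$
At a clean step the entries of $g^{(l)}$ on $S_i$ have bounded ratios and dominate all other entries by a power of $p$. So the probe stops and returns a vector satisfying (3.1).

**Attempt (a).** By Lemma 1, $\widehat\Gamma_{aa}=b_{ia}^2\Gamma_{ii}+O(\eta)$ on $S_i$, and $\widehat\Gamma_{aa}=O(\eta)$ off the supports. If $n\kappa_i^2<1$ throughout $U$, no probe is run.

Otherwise let $i$ maximize $\kappa_i$ over $U$. The maximizing series lies in $S_i$. Then $|H_i^{(1)}|\approx\sqrt n\,\kappa_i\gg1$, while $H_j^{(1)}=\tilde O(\sqrt{n\kappa_i\kappa_j})$. The first step is clean.

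From now on assume $n\kappa_i^2<1$ on $U$.

**Walks.** Put $q_i^0=\lambda_i(1\vee\lambda_i)/p$. In attempt (b), $u_i^{(0)}$ is centered Gaussian with variance of order $q_i^0$ for $i\in U$. So w.h.p. $(u_i^{(0)})^2\approx q_i^0$ and $\|w^{(0)}\|=\tilde O(1)$.

In attempt (c) with input $v_j$, only $u_j^{(0)}$ is nonzero. We divide both $u^{(0)}$ and $N_1$ by $1\vee\sqrt{\lambda_j}$, which leaves (S.1) unchanged. Then $(u_j^{(0)})^2\asymp1\wedge\lambda_j$ and $N_1\asymp1$.

A *walk* of length $l$ is a sequence $(i_0,\dots,i_l)$ with $i_1,\dots,i_l\in U$. Its *interior* indices are $i_1,\dots,i_{l-1}$.

- In (c), we require $i_0=j$, and the gain is (2.2).
- In (b), we require $i_0\in U$, and the gain is (2.2) with $q_{i_0}^0$ in place of $1\wedge\lambda_{i_0}$.

Let $W_l$ be the largest gain at length $l$, and write $W_l^0$ for this quantity in case (b). No gain equals one.

If $G_i<1$ throughout $U$, then $q_i^0\le\kappa_i$. Indeed, $q_i^0$ is either $\lambda_i/p\le\kappa_i$ or $G_i/n<\kappa_i$. Hence $W_l^0\ll1$ for all $l$. If instead $G_i>1$ for some $i\in U$, the constant walk at $i$ gives $W_l^0>1$ for some $l\le L$, once $L$ is large.

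**Lemma 2.** *Consider attempt (b), or attempt (c) when $G_i<1$ throughout $U$. If $W_l<1$ for all $l\le L$, the probe fails. Otherwise it reaches the first $m$ with $W_m>1$, and step $m$ is clean.*

*Proof.* Put $m=L+1$ in the first case. In both (b) and (c), $W_l\ll1$ and $W_l^0\ll1$ for $l<m$.

Put $D_i=\sqrt{n/p}\,\|b_i\|^2\asymp\sqrt{G_i}$. By (S.1), $u^{(l)}$ vanishes outside $U$ for $l\ge1$, and
$$
u_i^{(l)}=N_l^{-1}D_i(\Gamma u^{(l-1)})_i+\tilde O\big(\sqrt{q_i^0}\big),\qquad i\in U. \tag{S.2}
$$
Unroll this recursion, using that the $N_l$ are bounded below. An error introduced in (S.2) propagates along a strictly shorter walk of type (b). So for $l\le m\wedge L$,
$$
H_i^{(l)}=\frac1{N_1\cdots N_l}\sum_{\mathbf i}F(\mathbf i)+O(p^{-c}). \tag{S.3}
$$
The sum is over walks $\mathbf i$ of length $l$ ending at $i$, and
$$
F(\mathbf i)=\sqrt{n\kappa_i}\;u_{i_0}^{(0)}\prod_{t=1}^l\Gamma_{i_ti_{t-1}}\prod_{t=1}^{l-1}D_{i_t}.
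$$
Up to logarithms, $F(\mathbf i)^2$ is the gain of $\mathbf i$. For $l<m$, the probe therefore does not stop, and $\|w^{(l)}\|=O(\log p)$.

Repeating the last index $i$ of a walk multiplies its gain by $G_i$. So the same expansion gives
$$
(u_i^{(l-1)})^2=\tilde O\big((1+W_l)/(n\kappa_i)\big),\qquad i\in U,\ l\le m\wedge L .
$$
As $n\kappa_i\gg1$, we get $N_l\approx1$ for $l<m$ and, when $m\le L$, $N_m^2\ll W_m$.

There are finitely many walks of length $m$, and their nonzero gains are powers of $p$. By (S.3), step $m$ is therefore clean provided the walk attaining $W_m$ is unique. We now prove uniqueness.

In (b), let $j$ have the largest $\lambda_j$ among the indices $i_0,\dots,i_{m-1}$ of a maximal walk. Both $q^0$ and $G$ increase strictly with $\lambda$, and $\rho_{jj}=1$. So all occurrences of $j$ among these indices form an initial run. Otherwise, replacing everything before the last occurrence by $j$ would increase the gain.

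By Condition 4, in either case two maximal walks have the same start $j$, the same end, and the same multiset of interior indices.

Define the *reduced gain* as the gain in case (c), and as the gain times $G_j^{-\text{length}}$ in case (b). Let $M$ be its value on the maximal walks. Every walk from $j$ of length at most $m$ has reduced gain at most $M$. In (c) this holds because $m$ is minimal. In (b) it holds because repeating the initial $j$ preserves the reduced gain.

In (b), delete the interior copies of $j$ from both walks. In either case we now have two walks of a common length $m'\le m$ and reduced gain $M$. Each interior index contributes a factor strictly below one, namely $G_i$ or $G_i/G_j$. Removing a cycle between interior positions would increase the reduced gain, so neither walk repeats an interior index.

If the two walks differ, some interior index occupies different positions in them. Exchange their tails at that index. This gives a shorter and a longer walk whose reduced gains have product $M^2$. The shorter has reduced gain at most $M$. The longer must repeat an interior index. Removing its cycles strictly increases its reduced gain and leaves a walk of length at most $m'$. So its reduced gain is below $M$, a contradiction. ∎

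By Lemma 2, attempt (b) succeeds exactly when $G_i>1$ for some $i\in U$. Thus the hypothesis for (c) holds whenever (c) is reached, and every success finds a new factor.

When all attempts fail, $U$ contains no computational seed, and no route from $A$ of length at most $L$ has gain above one. For $L\ge r$, Remark 1 shows that $A$ is closed. Hence $A\supseteq\mathcal C$. ∎

### S2. Proof of Theorem 3(i)

We add a fourth attempt, used when (a)–(c) fail and $U$ contains a statistical seed. It takes three further segments, which are available. The estimator knows $U$, because the sizes of the recovered supports identify their indices. It suffices to show that this attempt finds a new factor. The final set is then closed and contains all statistical seeds.

Let $j$ maximize $\kappa_j\lambda_j$ over $U$. Then $n\lambda_j^2\gg s_j$. Every other $l\in U$ has $\kappa_l\ll\kappa_j$ or $\lambda_l\ll\lambda_j$.

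*Step 1.* Maximize $|w^\top\widehat\Gamma w|$ over unit vectors supported in $R$ with at most $C_0s_j$ nonzero entries. For all such $w$ and $l\ne j$ in $U$,
$$
u_l^2=O\big(\min(\lambda_l,s_j\kappa_l)\big)\ll\lambda_j .
$$
Use the bounds in Lemma 1 for the terms involving factors. For the pure noise term, use Hanson–Wright on a net of size $\exp\{O(s_j\log p)\}$. Uniformly in $w$,
$$
|w^\top\widehat\Gamma w-u^\top\Gamma u|=\tilde O\Big(\frac{\lambda_j}{\sqrt n}+\sqrt{\frac{\lambda_js_j}n}+\sqrt{\frac{s_j}n}+\frac{s_j}n\Big)\ll\lambda_j .
$$
Comparison with $w=\theta_j$ shows that the maximizer has $u_j^2\asymp\lambda_j$.

*Step 2.* On a new segment compute $g=P_R\widehat\Gamma w$, and put $t_*=\sqrt{\kappa_j\lambda_j}$. The entrywise error in Lemma 1 is $O(\eta(1+\sqrt{\lambda_j}))\ll t_*$. The entries on $S_j$ have modulus at least $ct_*/\log p$, and those on $S_l$ are $O(\sqrt{\kappa_l\lambda_j})$.

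Consider the $2r+1$ windows
$$
[t_*\log^{-k}p,\ t_*\log^{1-k}p),\qquad k=3,\dots,2r+3 .
$$
If one entry of $|g|$ on $S_l$ reaches a window, all entries on $S_l$ have bounded ratios. So each support meets at most two windows, and some window is empty.

The entries above an empty window form a union of whole supports $S_l$, $l\in E$, with $j\in E$. On each of these, the signs of $g$ agree with those of $b_l$ or of $-b_l$. For $l\in E\setminus\{j\}$ we must have $\kappa_l\gg\kappa_j$. Hence $\lambda_l\ll\lambda_j$ and $s_l\ll s_j$.

*Step 3.* Run Probe on the normalized vector of these signs. Now $u_l^2\asymp\kappa_ls_l^2/s_j$ for $l\in E$, and $u_l=0$ otherwise. Thus $N_1\asymp1+\sqrt{\lambda_j}$.

Up to an error $O(p^{-c})$, $H_i^{(1)}$ is a sum over $l\in E$ of terms whose squares are
$$
\approx n\kappa_i\rho_{il}^2\kappa_ls_l^2/(s_jN_1^2).
$$
By Condition 4, the nonzero terms belonging to distinct pairs $(i,l)$ differ by powers of $p$. The pair $(j,j)$ gives $n\kappa_j\lambda_j/N_1^2\gg1$. So the first step is clean. ∎

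### S3. Simulating the data from a centered core

Let $A$ be a closed set containing the computational seeds, and put $U=[r]\setminus A$. Fix disjoint sets $J_1,\dots,J_r\subseteq[p]$ of size $\lfloor p/r\rfloor$.

**The prior.** Let $b_i=\sqrt{\kappa_i}\,\beta_i$, with $\beta_i$ supported in $J_i$.

- For $j\in A$, $\beta_j$ is a fixed vector with $\lceil s_j\rceil$ ones and zeros elsewhere.
- For $i\in U$, the entries of $\beta_i$ on $J_i$ are independent. Each equals $1$ or $-1$ with probability $\pi_i/2$ apiece, and zero otherwise, where $\pi_i=s_i/|J_i|$.

Condition 2 holds w.h.p. Write $\mathbf x_i=(x_{i,1},\dots,x_{i,n})^\top$. The rows $J_i$ of the data matrix $Y$ are $\sqrt{\kappa_i}\beta_i\mathbf x_i^\top$ plus standard Gaussian noise.

**Side information.** Fix a small $\iota>0$, depending on the exponents. For $i\in U$, let $d_i$ be the maximum of $W/(n\kappa_i)$ over routes from $A$ ending at $i$, after replacing every $G_l$ by $p^{2\iota}G_l$. Put $d_i=0$ if $A$ is empty.

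For small $\iota$ we have $p^{2\iota}G_l\le1$ on $U$, so the maximum is attained without repeated indices. Since $A$ is closed, for small $\iota$ and all $i\in U$,
$$
\begin{gathered}
d_i\le1,\qquad n\kappa_id_i\le p^{-\iota},\\
\rho_{ij}^2(1\wedge\lambda_j)\le d_i\quad(j\in A),\qquad \rho_{ij}^2G_jd_j\le p^{-2\iota}d_i\quad(j\in U).
\end{gathered} \tag{S.4}
$$

Fix an integer $T$ with $T\iota>\tau+2$. The side information $\mathcal F$ consists of the following vectors, with independent noises:
$$
\begin{aligned}
\zeta_j^{(0)}&=\sqrt{\kappa_j}\,\|\beta_j\|\,\mathbf x_j+N(0,I), && j\in A,\\
\xi_i^{(l)}&=\sqrt{\chi_i^{(l)}}\,\beta_i+N(0,I),\qquad \zeta_i^{(l)}=\sqrt{q_i^{(l)}}\,\mathbf x_i+N(0,I), && i\in U,\ 1\le l\le T.
\end{aligned}
$$
The strengths are
$$
\chi_i^{(l)}=n\kappa_id_i\,p^{-(l-1)\iota}\log p,\qquad q_i^{(l)}=G_id_i\,p^{-(l-1)\iota}\log^4p .
$$

These strengths are deterministic. So, given $\mathcal F$, the $\beta_{ia}$ are independent of one another and of $\mathbf x$. Also, $\mathbf x$ is conditionally Gaussian with a deterministic covariance of bounded norm.

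Let $\bar\beta^{(l)}$ and $\bar{\mathbf x}^{(l)}$ be the posterior means after round $l$. For $i\in U$, let $\Delta\beta_i^{(l)}$ and $\Delta\mathbf x_i^{(l)}$ be their increments, with $\bar\beta_i^{(0)}=0$ and $\Delta\mathbf x_i^{(0)}=\bar{\mathbf x}_i^{(0)}$. Let $\mathcal E$ be the event that all entries of all $\xi_i^{(l)}$ are at most $\log p$ in modulus. It holds w.h.p.

**Lemma 3.** *For $i\in U$ and $0\le l\le T$,*
$$
E\|\Delta\mathbf x_i^{(l)}\|^2\le Cnd_ip^{-l\iota}.
$$
*On $\mathcal E$, we have $P(\beta_{ia}\ne0\mid\mathcal F)\le C\pi_i$ and*
$$
\kappa_i\|\Delta\beta_i^{(l)}\|^2\le Cq_i^{(l)}/\log p,\qquad 1\le l\le T .
$$

*Proof.* Let $V=\mathrm{Cov}(\mathbf x)$, with $n\times n$ blocks $V_{ij}$. By Condition 1, $V\succeq I/C_0$ and $\|V_{ij}\|\le C_0\rho_{ij}$.

Let $Q=\mathrm{diag}(Q_jI_n)$ be the total precision of the $\zeta$'s up to some round. The posterior covariance is $K=V-VMV$, where
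$$
M=Q^{1/2}(I+Q^{1/2}VQ^{1/2})^{-1}Q^{1/2}\preceq C_0\,\mathrm{diag}\{(1\wedge Q_j)I_n\}.
$$
By (S.4), for $i\in U$,
$$
\|(VMV)_{ii}\|\le C\sum_j\rho_{ij}^2(1\wedge Q_j)\le Cd_i .
$$
Since $VMV$ is the covariance of the posterior mean, this proves the case $l=0$. Since $VMV\succeq0$, it also gives $\|K_{ij}\|\le C(\rho_{ij}+\sqrt{d_id_j})$ for $i,j\in U$.

For $l\ge1$, let $K$ be the posterior covariance before round $l$, and $Q^{(l)}$ the precision of that round. Then $\mathrm{Cov}(\Delta\mathbf x^{(l)})\preceq KQ^{(l)}K$. By (S.4) and $G_j\le p^{-2\iota}$,
$$
E\|\Delta\mathbf x_i^{(l)}\|^2\le Cn\sum_{j\in U}q_j^{(l)}(\rho_{ij}^2+d_id_j)\le Cnd_i\,p^{-(l+1)\iota}\log^4p .
$$

For one entry of $\beta_i$, put $z=\sum_l\sqrt{\chi_i^{(l)}}\xi_{ia}^{(l)}$ and $\chi=\sum_l\chi_i^{(l)}$, summing over the rounds observed so far. The posterior weights of $\pm1$ and $0$ are proportional to $(\pi_i/2)e^{\pm z-\chi/2}$ and $1-\pi_i$.

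On $\mathcal E$, (S.4) gives $|z|\le1$ and $\chi\le1$. In this range the posterior probability of a nonzero value is $O(\pi_i)$. So are both partial derivatives of the posterior mean in $(z,\chi)$. Therefore
$$
\|\Delta\beta_i^{(l)}\|^2\le C(s_i^2/p)\chi_i^{(l)}\log^2p .
$$
The last claim follows from $G_i=n\kappa_i^2s_i^2/p$. ∎

Write $\bar\beta=\bar\beta^{(T)}$, $\bar{\mathbf x}=\bar{\mathbf x}^{(T)}$, $\tilde\beta=\beta-\bar\beta$ and $\tilde{\mathbf x}=\mathbf x-\bar{\mathbf x}$. On $\mathcal E$,
$$
\|\bar\beta_i\|^2\le Cs_i^2/p\ll s_i,\qquad i\in U. \tag{S.5}
$$
Put $\omega^2=1/(2T+1)$ and define the *cores*
$$
Z_i=\sqrt{\kappa_i}\,\tilde\beta_i\tilde{\mathbf x}_i^\top+\omega E_i,\qquad i\in U, \tag{S.6}
$$
where the $E_i$ are standard Gaussian matrices independent of everything else.

We use one device repeatedly. Suppose a centered Gaussian noise has a known covariance $\Sigma\preceq\omega^2I$. Adding an independent $N(0,\omega^2I-\Sigma)$ noise makes it $N(0,\omega^2I)$. We call this *completing* the noise.

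**Lemma 4.** *There is a randomized map from $(\mathcal F,(Z_i)_{i\in U})$ to a matrix $\widetilde Y$ such that the laws of $(\beta,\widetilde Y)$ and $(\beta,Y)$ are within $o(1)$ in total variation. Given the autocovariances of the factors, the map runs in polynomial time.*

*Proof.* For $j\in A$, use $\beta_j\zeta_j^{(0)\top}/\|\beta_j\|$ and add fresh standard noise orthogonal to $\beta_j$. Fill the rows outside all $J_i$ with fresh noise.

For $i\in U$ and $l=1,\dots,T$, form
$$
X_{i,2l-1}=\sqrt{\kappa_i/\chi_i^{(l)}}\;\xi_i^{(l)}\,(\Delta\mathbf x_i^{(l-1)})^\top,\qquad X_{i,2l}=\sqrt{\kappa_i/q_i^{(l)}}\;\Delta\beta_i^{(l)}\,\zeta_i^{(l)\top}.
$$
If $d_i=0$, the increments vanish and we take both matrices to be zero.

Reveal $(\beta,\mathbf x)$ first, and then $\zeta^{(0)},\xi^{(1)},\zeta^{(1)},\dots,\xi^{(T)},\zeta^{(T)}$ in this order. Each increment in the display is determined before the vector multiplying it is revealed. Conditionally on the past, the two matrices are therefore Gaussian, with means
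$$
\sqrt{\kappa_i}\,\beta_i(\Delta\mathbf x_i^{(l-1)})^\top\quad\text{and}\quad\sqrt{\kappa_i}\,\Delta\beta_i^{(l)}\mathbf x_i^\top .
$$
Their covariances are known and have norms $\kappa_i\|\Delta\mathbf x_i^{(l-1)}\|^2/\chi_i^{(l)}$ and $\kappa_i\|\Delta\beta_i^{(l)}\|^2/q_i^{(l)}$. By Lemma 3 and Markov's inequality, all these norms are at most $\omega^2$ w.h.p.

Complete each noise. If a norm exceeds $\omega^2$, the map may act arbitrarily. For the analysis, we then replace that matrix by its mean plus fresh $N(0,\omega^2I)$ noise. This changes the output with probability $o(1)$.

Each completed noise is $N(0,\omega^2I)$ conditionally on everything revealed before it, including earlier completions. Hence these noises and the $\omega E_i$ are mutually independent. They are also independent of $(\beta,\mathbf x)$ and of the rows already constructed.

With the completed matrices, put
$$
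\widetilde Y_i=Z_i+\sum_{l=1}^{2T}X_{i,l}-\sqrt{\kappa_i}\,\bar\beta_i\bar{\mathbf x}_i^\top .
$$
The $2T+1$ noises add up to a standard Gaussian matrix. The remaining part is $\sqrt{\kappa_i}$ times
$$
\tilde\beta_i\tilde{\mathbf x}_i^\top+\beta_i(\bar{\mathbf x}_i^{(T-1)})^\top+\bar\beta_i\mathbf x_i^\top-\bar\beta_i\bar{\mathbf x}_i^\top=\beta_i\mathbf x_i^\top-\beta_i(\Delta\mathbf x_i^{(T)})^\top .
$$
By Lemma 3, the unwanted term $\sqrt{\kappa_i}\beta_i(\Delta\mathbf x_i^{(T)})^\top$ has expected squared Frobenius norm $O(n\lambda_ip^{-T\iota})=o(1)$. It is independent of $E_i$. Conditioning on all variables except the $E_i$ shows that deleting it changes the law by $o(1)$ in total variation. ∎

### S4. Proof of Theorem 2

Take $A=\mathcal C$ in Section S3. Put
$$
k=\lceil p^{1/2-\iota}\rceil,\qquad k'=\lceil p^{1/2+\iota}\rceil .
$$
Consider a k-BPC instance with $k_1=rk$ parts of size $k'$, with $m_2=n$ columns, and with $k_2=\lceil\sqrt n\,p^{-\iota}\rceil$. For small $\iota$, these sizes are covered by the hypothesis. Assign $k$ parts to each factor.

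*Step 1: Gaussianization.* Let $\mu=1/\log p$ and let $\varphi$ be the standard normal density. Replace each one by a draw from $N(\mu,1)$. Replace each zero by a draw from the density proportional to $\{2\varphi(z)-\varphi(z-\mu)\}_+$, obtained by rejection sampling.

The error per entry is $O\big(\int\{\varphi(z-\mu)-2\varphi(z)\}_+dz\big)$, which is smaller than every power of $1/p$. So, up to $o(1)$ in total variation, the resulting matrix $X$ is standard Gaussian under $H_0$. Under $H_1$ it has the additional mean $\mu1_{\mathcal S}1_{\mathcal T}^\top$.

With a fresh standard Gaussian matrix $E$, put $X'=(X+E)/\sqrt2$ and $X''=(X-E)/\sqrt2$. Their noises are independent, and their signal level is $\mu'=\mu/\sqrt2$. Let $X_i'$ and $X_i''$ denote the rows assigned to factor $i$, and $\mathcal S_i$ the planted rows among them.

*Step 2: design matrices.* Sample $\mathcal F$ from its marginal law, using dummy values of $(\beta,\mathbf x)$ that are then discarded.

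For $i\in U$, split $J_i$ into $k$ blocks of size at most $k'$, one for each assigned part. For every row of a part, draw an independent copy of $\tilde\beta_i$ on the corresponding block, from its law given $\mathcal F$. These copies form the columns of a block diagonal matrix $\Phi_i$.

Let $K$ be the posterior covariance of $(\mathbf x_i)_{i\in U}$. Draw $\Psi$ with $n$ independent $N(0,K/k_2)$ columns, and let $\Psi_i$ be its rows for factor $i$.

Each part contains exactly one planted row. So, under $H_1$ and given $\mathcal F$, the vectors
$$
\tilde\beta_i:=\Phi_i1_{\mathcal S_i},\qquad\tilde{\mathbf x}_i:=\Psi_i1_{\mathcal T},\qquad i\in U,
$$
have exactly the joint law required in (S.6). Put $\beta_i=\bar\beta_i+\tilde\beta_i$.

On $\mathcal E$, each block of $\Phi_i$ has independent centered entries, bounded by 2 and with variance $O(\pi_i)$. By the matrix Bernstein inequality (Tropp (2012)), its squared norm is $O(k'\pi_i\log p+\log^2p)$ with probability at least $1-p^{-2}$. Together with the standard norm bound for Gaussian matrices, this gives w.h.p.
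$$
\|\Phi_i\|^2=\tilde O(1+s_ip^{\iota-1/2}),\qquad\|\Psi\|^2=O(\sqrt n\,p^{\iota}). \tag{S.7}
$$

*Step 3: the cores.* Form $(\sqrt{\kappa_i}/\mu')\,\Phi_iX_i'\Psi_i^\top$. Under $H_1$, given the design matrices and the planted sets, its mean is $\sqrt{\kappa_i}\tilde\beta_i\tilde{\mathbf x}_i^\top$. Its noise is Gaussian and independent across $i$. The noise covariance is known and has norm at most
$$
\frac{\kappa_i\|\Phi_i\|^2\|\Psi\|^2}{\mu'^2}=\tilde O\Big(p^{2\iota}\big(\sqrt n\,\kappa_i+\sqrt{G_i}\big)\Big).
$$
As $i$ is not a computational seed, this is $o(1)$ for small $\iota$.

Completing the noise produces the cores (S.6), up to an event of probability $o(1)$. Lemma 4 then produces $\widetilde Y$. Under $H_1$, $(\beta,\widetilde Y)$ has the law of the loadings and the data, up to $o(1)$ in total variation.

*Step 4: the test.* Run the estimator on $\widetilde Y$. For each returned $v$ and each $i\in U$, restrict $v$ to $J_i$ and put $\psi=\Phi_i^\top v/\|\Phi_i^\top v\|$, omitting zero vectors. Reject $H_0$ if some entry of some $\psi^\top X_i''$ exceeds $\log p$ in modulus.

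Under $H_0$, these are polynomially many standard normal variables, because $X''$ is independent of every $\psi$. So the type I error is $o(1)$.

Under $H_1$, suppose that $|v^\top\theta_i|>p^{-\iota}$ for a returned $v$ and some $i\in U$. By (S.5) and (S.7), for small $\iota$ and outside an event of probability $o(1)$,
$$
|\psi^\top1_{\mathcal S_i}|\ge\frac{p^{-\iota}\|\beta_i\|-\|\bar\beta_i\|}{\|\Phi_i\|}\gg1 .
$$
The last step uses $s_i/(1+s_ip^{\iota-1/2})\ge\frac12\min(s_i,p^{1/2-\iota})$ and $\delta_i>0$.

For $t\in\mathcal T$, the $t$-th entry of $\psi^\top X_i''$ is $\mu'\psi^\top1_{\mathcal S_i}$ plus an independent standard normal variable. So the test rejects with conditional probability $1-o(1)$.

The power of the test is thus at least the success probability of the estimator, minus $o(1)$. By k-BPC, that success probability tends to zero. ∎

### S5. Proof of Theorem 3(ii)

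Take $A=\mathcal C^*$ in Section S3. For $j\in U$ we have $n\lambda_j^2\ll s_j\ll n\lambda_j$, and hence $\lambda_j\ll1$.

By Lemma 4, it suffices to consider estimators $v$ based on $\mathcal F$ and the cores. Condition on $\mathcal F$, with $\mathcal E$ holding, and on any auxiliary randomness.

Put $\phi_j=\tilde\beta_j/\sqrt{s_j}$. By Lemma 3 and Bernstein's inequality, there is a constant $C_1$ such that
$$
\Omega=\{\|\phi_j\|^2\le C_1\text{ for all }j\in U\}
$$
has probability $1-o(1)$.

Let $\mathbb Q$ be the law of the cores with the signal removed. Let $\Lambda_\beta$ be the likelihood ratio of the cores given $\beta$, averaged over $\tilde{\mathbf x}$, with respect to $\mathbb Q$. Fix $i\in U$ and put $M=E_\beta[1_\Omega\Lambda_\beta\phi_i\phi_i^\top]$. Then
$$
E\big[1_\Omega(v^\top\phi_i)^2\big]=E_{\mathbb Q}[v^\top Mv]\le\big(E_{\mathbb Q}\|M\|_F^2\big)^{1/2}.
$$

Let primes denote an independent copy, and put $O_j=\phi_j^\top\phi_j'$. The Gaussian likelihood ratio identity gives
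$$
E_{\mathbb Q}\|M\|_F^2=E\Big[1_\Omega1_{\Omega'}\,O_i^2\exp\Big(\omega^{-2}\sum_{j\in U}\lambda_jO_j\,\tilde{\mathbf x}_j^\top\tilde{\mathbf x}_j'\Big)\Big].
$$
For independent standard normal vectors $z,z'$ and a symmetric $D$ with $\|D\|\le1/2$,
$$
Ee^{z^\top Dz'}=\det(I-D^2)^{-1/2}\le e^{\|D\|_F^2}.
$$
Apply this with $D=\omega^{-2}K^{1/2}\mathrm{diag}(\lambda_jO_jI_n)K^{1/2}$, where $K=\mathrm{Cov}\{(\tilde{\mathbf x}_j)_{j\in U}\}$. On $\Omega\cap\Omega'$ we have $|O_j|\le C_1$, so $\|D\|=o(1)$. Hence
$$
E_{\mathbb Q}\|M\|_F^2\le E\Big[O_i^2\prod_{j\in U}1\{|O_j|\le C_1\}\,e^{Cn\lambda_j^2O_j^2}\Big].
$$

The $O_j$ are independent. Each $s_jO_j$ is a sum of independent centered terms, bounded by 4 and with total variance $O(s_j)$. Bernstein's inequality gives
$$
P(|O_j|>t)\le2e^{-cs_jt^2},\qquad 0\le t\le C_1 .
$$
Since $n\lambda_j^2=o(s_j)$, integrating these tails yields $E_{\mathbb Q}\|M\|_F^2=O(1/s_i)$.

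Thus $E[1_\Omega(v^\top\phi_i)^2]=O(s_i^{-1/2})$. Markov's inequality, (S.5) and $\|\beta_i\|^2\asymp s_i$ now give $|v^\top\theta_i|\le p^{-c}$ w.h.p., for some $c>0$. ∎
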